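\documentclass[12pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\calclayout

\newtheorem*{theorem*}{Theorem}
\newtheorem*{claim*}{Claim}
\newtheorem*{lemma*}{Lemma}
\newtheorem*{corollary*}{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\av}[1]{\langle #1 \rangle_\sigma}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}

\title{A note on shifting quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Alice holds purifications of infinitely many registers, each in the quantum state $\sigma$.
She measures her side and announces an index $I$ so that register number $I$ is exactly in a target state $\rho$.
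How small can $\E \log I$ be?
We show that it is always at least $\hD(\rho||\sigma) - 2\log(2\pi/e)$,
where $\hD$ is the Belavkin--Staszewski divergence,
and that the constant $2 \log (2\pi/e) = 2.417\ldots$ is optimal.
No classical simulator gets this far below the divergence.
We also show that the optimal cost is at most $\hD(\rho||\sigma)+1$, and that it is within
universal constant factors of $\hD(\rho||\sigma) + \|\rho-\sigma\|_1$.
This extends a theorem of Yehudayoff from distributions to states.
His lower bound of half the divergence, however, fails already for qubits.
\end{abstract}
\maketitle

\section{Introduction}

Harsha, Jain, McAllester and Radhakrishnan~\cite{HJMR} considered the following way to turn a distribution $P$ into a distribution $Q$.
Given i.i.d.\ samples $X_1,X_2,\ldots$ from $P$, point to one of them, $X_I$, so that $X_I \sim Q$.
They achieved $\E[\log I] \leq D(Q||P)+O(1)$, with logarithms in base two.
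The Poisson race of Maddison~\cite{Mad} and of Li and El Gamal~\cite{LE} achieves $D(Q||P)+1$; see~\cite{Li24}.
Yehudayoff~\cite{Yeh} recently gave bounds with no additive constant:
\begin{equation}\label{eq:classical}
\tfrac12 \max\{D(Q||P),\|Q-P\|_1\} \leq \inf_I \E[\log I] \leq D(Q||P)+1.45\|Q-P\|_1 .
\end{equation}
This note asks what happens to these bounds when the samples are quantum.

Let $\rho,\sigma$ be two states (density matrices) on a finite-dimensional space $\cH$.
Bob has registers numbered $1,2,\ldots$, and each is half of its own copy of a purification of $\sigma$.
Alice has the other halves.
She performs an arbitrary measurement on them, with outcome $I \in \{1,2,\ldots\}$.
Denote by $\rho_j$ the state of Bob's $j$th register given $I=j$, multiplied by $\Pr[I=j]$.
The measurement is a $\sigma$ to $\rho$ simulator if
\[\sum_j \rho_j = \rho ,\]
and its cost is $\E[\log I]$.
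So, by sending $I$, Alice hands Bob an exact copy of a state that only she needs to know.
When $\rho$ and $\sigma$ commute, measuring in a common eigenbasis shows that this is the classical problem.

Two quantities replace the two terms in~\eqref{eq:classical}.
The first is the Belavkin--Staszewski divergence~\cite{BS},
\[\hD(\rho||\sigma) := \tr (\sigma R \log R), \qquad R := \sigma^{-1/2}\rho\,\sigma^{-1/2},\]
which is infinite when the support of $\rho$ is not contained in that of $\sigma$.
It can be much larger than the usual quantum relative entropy.
The second is Matsumoto's maximal total variation distance~\cite{Mat},
\[\Delta(\rho,\sigma) := 2 - 2\max\{\tr \omega : \ 0 \leq \omega \leq \rho, \ \omega \leq \sigma\}.\]
For commuting states these are $D(Q||P)$ and $\|Q-P\|_1$.

\begin{theorem*}
Let $\rho,\sigma$ be states on the same finite-dimensional space.
A $\sigma$ to $\rho$ simulator exists if and only if $\hD(\rho||\sigma)<\infty$.
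In this case, some simulator satisfies
\begin{equation}\label{eq:upper}
\E[\log I] \leq \hD(\rho||\sigma) + \min\{1, 3\Delta(\rho,\sigma)\},
\end{equation}
and all simulators satisfy
\begin{equation}\label{eq:mult}
\E[\log I] \geq \max\Big\{ \frac{\ln 2}{2}\, \hD(\rho||\sigma), \ \frac12\, \Delta(\rho,\sigma) \Big\}
\end{equation}
and
\begin{equation}\label{eq:sharp}
\E[\log I] \geq \hD(\rho||\sigma) - 2\log\frac{2\pi}{e} .
\end{equation}
The constant $2\log\frac{2\pi}{e} = 2.417\ldots$ cannot be replaced by a smaller one.
\end{theorem*}

Up to constant factors, $\Delta$ can be traded for the ordinary trace distance.

\begin{corollary*}
In every dimension,
\[\tfrac13 \max\{\hD(\rho||\sigma),\|\rho-\sigma\|_1\} \leq \inf_I \E[\log I]
\leq 5.2\, \hD(\rho||\sigma)+3\|\rho-\sigma\|_1 .\]
\end{corollary*}

Selecting one of many shared entangled copies is a standard tool.
Jain, Radhakrishnan and Sen~\cite{JRS} used it for message compression;
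run without error, their rejection sampling costs about $\log\|R\|$.
Anshu, Garg, Harrow and Yao~\cite{AGHY} studied the expected communication of related approximate tasks.
They showed that the von Neumann entropy does not govern it, and bounded it from both sides by an optimization problem
whose constraints are smoothed forms of $\rho_j \leq \sigma$.
Our lower bounds start from the same constraint.
Regula, Lami, Berta and Tomamichel~\cite{RLBT} obtained $\hD$ as an asymptotic rate in several tasks whose error is measured by maximal distances.
In the classical setting, Li~\cite{Li26} found the optimal additive constant for a different cost,
the conditional entropy in the strong functional representation lemma.
As far as we know, the bounds above are new, apart from the bound $\hD+1$,
which follows by combining~\cite{Mat} with~\cite{Li24}.

The theorem does not reduce to the classical one.
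Call a simulator classical if Alice applies one fixed measurement to each copy separately, and then chooses $I$ based on the outcomes.
If the outcomes have law $P$ and the chosen one has law $Q$, then
$\sigma = \sum_x P(x)\sigma_x$ and $\rho = \sum_x Q(x)\sigma_x$ for some states $\sigma_x$.
Matsumoto~\cite{Mat} proved that the minimum of $D(Q||P)$ over all such decompositions is $\hD(\rho||\sigma)$,
and that measuring $R$ attains it.
By~\eqref{eq:classical}, a classical simulator costs at least $\frac12 \hD$.
It also costs at least $\hD-\log e$, where $\log e = 1.442\ldots$
Indeed, given $X_I=x$, no index has probability above $1/r$ for $r = Q(x)/P(x)$ (as in~\cite{Yeh}),
so the conditional cost is at least $\frac1r\int_0^r \log t\, dt = \log (r/e)$.

Quantum simulators break both bounds.
They can save almost $2.418$ bits, and Section~\ref{sec:qubit} describes a measurement on three qubits that costs less than $0.48\, \hD$.
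In that example the cost is of order $\eps^2$, whereas every classical simulator that measures $R$ pays order $\eps$.
So the upper bound also needs a different simulator when the states are close.
We do not determine the best factor in front of $\hD$ in~\eqref{eq:mult}, which lies between $0.34$ and $0.48$,
and we do not claim that the constants in~\eqref{eq:upper} are optimal.

Let us sketch where $2\pi/e$ comes from.
A simulator splits $R$ into pieces $0 \leq A_j \leq 1$, one for each index.
The pieces need not commute, so we cannot condition on the value of the selected sample.
Instead, we view $A_j$ as a signal at time $\ln j$ and take its Fourier transform.
The constraint $A_j \leq 1$ limits the total energy of the transform to $2\pi$.
Complex interpolation bounds the saving $\hD - \E[\log I]$ by the average, against a logistic density, of the logarithm of the energy density.
The best that Alice can do is to spread the energy according to that same logistic density.
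She can nearly do so when the dimension is large and $\sigma$ is almost pure.

\section{Steering and interpolation}

We first fix notation.
Take the purification of $\sigma$ to be $\sum_k |k\rangle \otimes \sigma^{1/2}|k\rangle$.
Let $(E_x)$ be positive semidefinite matrices with sum $1$.
We say that Alice measures $(E_x)$ if she applies the measurement with elements $(E_x^{T})$ to her half.
On outcome $x$, Bob's unnormalized state is $\sigma^{1/2}E_x\sigma^{1/2}$.
The same applies to several copies at once.

Averaged over Alice's outcomes, each of Bob's registers remains in the state $\sigma$.
Every simulator therefore satisfies $\rho_j \leq \sigma$.
In particular, if a simulator exists then the support of $\rho$ lies in that of $\sigma$.
From now on we restrict to the support of $\sigma$, so that $\sigma$ is invertible, and write
\[\av{Y} := \tr(\sigma Y).\]
The matrices $A_j := \sigma^{-1/2}\rho_j\sigma^{-1/2}$ satisfy
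\begin{equation}\label{eq:pieces}
0 \leq A_j \leq 1, \qquad \sum_j A_j = R, \qquad \av{A_j} = \Pr[I=j].
\end{equation}
The lower bounds use nothing else about the measurement.

Next, consider the logistic probability density
\[\kappa(p) := \frac{\pi}{2\cosh^2(\pi p)}, \qquad p \in \R.\]
With $y = \frac{1+\tanh \pi p}{2}$ we have $dy = \kappa\, dp$ and $\kappa = 2\pi y(1-y)$, so
\begin{equation}\label{eq:c}
c := \int_\R \kappa \ln(2\pi\kappa)\, dp = \int_0^1 \ln\big(4\pi^2 y(1-y)\big)\, dy = 2\ln\frac{2\pi}{e}.
\end{equation}
The next lemma is a limiting case of Hirschman's three-lines theorem~\cite{Hir}.
Its use for matrix inequalities follows Sutter, Berta and Tomamichel~\cite{SBT}.

\begin{lemma*}
Let $F$ be a $\C^d$-valued function that is analytic near the strip $0 \leq \re w \leq \frac12$ and bounded on it.
If $\|F(0)\|=1$ and $\|F(ip)\| \leq 1$ for all real $p$, then
\begin{equation}\label{eq:hirschman}
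\re \ip{F(0)}{F'(0)} \leq \int_\R \kappa(p) \ln \|F(\tfrac12+ip)\|^2\, dp .
\end{equation}
\end{lemma*}

\begin{proof}
Hirschman's theorem states that if a scalar function $g$ is analytic near $0 \leq \re w \leq 1$ and bounded there, then for $0<\theta<1$,
\[\ln|g(\theta)| \leq \int_\R \Big( (1-\theta)\beta_{1-\theta}(t)\ln|g(it)| + \theta\beta_\theta(t)\ln|g(1+it)| \Big) dt,\]
where $\beta_\theta(t) = \frac{\sin \pi\theta}{2\theta(\cosh \pi t+\cos\pi\theta)}$ is a probability density.
Apply it to $g(w) = \ip{y}{F(w/2)}$, where $y$ is the unit vector in the direction of $F(\theta/2)$:
\[\frac1\theta \ln\|F(\theta/2)\|^2 \leq \int_\R 2\beta_\theta(2p) \ln\|F(\tfrac12+ip)\|^2\, dp .\]
As $\theta \to 0$, the left side tends to $\re\ip{F(0)}{F'(0)}$, and $2\beta_\theta(2p) \to \kappa(p)$.
The logarithm is bounded from above, so Fatou's lemma completes the proof.
\end{proof}

\section{The simulator}

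\subsection{A race that may have no winner}

We use the Poisson race of~\cite{Mad,LE} with one extra runner. The analysis follows~\cite{Yeh}.

\begin{lemma*}
Let $B \geq 0$ with $\av{B} \leq 1$.
Alice has a measurement that either fails or outputs an index $J$, such that on success
the unnormalized state of Bob's $J$th register is $\sigma^{1/2}B\sigma^{1/2}$, and
\[\E[\log J \,;\, \text{success}] \leq \av{B\log(1+B)} .\]
\end{lemma*}

\begin{proof}
Let $B = \sum_x r_x\Pi_x$ be the spectral decomposition.
Alice measures $(\Pi_x)$ on each copy.
The outcomes $X_1,X_2,\ldots$ are i.i.d.\ with law $P(x) = \av{\Pi_x}$,
and given the outcomes, register $j$ is in the state $\sigma^{1/2}\Pi_{X_j}\sigma^{1/2}/P(X_j)$.
She draws an independent rate-$1$ Poisson process $T_1<T_2<\ldots$ and lets runner $j$ arrive at time $T_j/r_{X_j}$ (never, if $r_{X_j}=0$).
The extra runner arrives at an independent exponential time of rate $1-\av{B}$.
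If the extra runner is first, Alice fails. Otherwise, $J$ is the first runner.
Almost surely, finitely many copies decide the race.

The arrivals with mark $x$ form a Poisson process of rate $P(x)r_x$, independently for different $x$.
Together with the extra runner, the rates sum to one.
So the winner has mark $x$ with probability $P(x)r_x$, which gives the claimed state.
Moreover, the winning time is exponential with mean one and is independent of the mark.

Given that the mark is $x$ and the time is $s$, the other $T_j$'s with mark $y$ form a Poisson process of rate $P(y)$ on $(sr_y,\infty)$.
Summing over $y$, the expected number of points before $T_J = sr_x$ is at most $sr_x$.
Hence $\E[J|X_J=x] \leq 1+r_x$, and Jensen's inequality gives the bound.
\end{proof}

For $B=R$ the race never fails.
The function $\xi\log(1+1/\xi)$ is concave and $\av{R}=1$, so the cost is at most
\[\av{R\log(1+R)} \leq \hD(\rho||\sigma)+1 .\]

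\subsection{Upper bound for close states}

Let $\omega$ attain the maximum in the definition of $\Delta$, and let $\delta = \Delta(\rho,\sigma)/2$.
A small multiple of $\rho$ is feasible there, so $\delta<1$. Set
\[A = \sigma^{-1/2}\omega\,\sigma^{-1/2}, \qquad B = R-A, \qquad C = 1-A .\]
Then $B \geq 0$, $0 \leq C \leq 1$, and $\av{B} = \av{C} = \delta$.

The matrices $A$ and $B$ may not commute, so Alice handles them on different copies.
First, she runs the race for $B$ on the even copies.
With probability $\delta$ it succeeds, and she outputs $I=2J$.
Otherwise, she measures $(A,C)$ on the odd copies, in order, until she sees the outcome $A$.
If this takes $K$ attempts, she outputs $I=2K-1$. Bob's state is
\[\sigma^{1/2}B\sigma^{1/2} + (1-\delta)\frac{\omega}{1-\delta} = \rho .\]
Since $\log(2K-1) \leq (K-1)\log 3$ and $\E[K-1] = \frac{\delta}{1-\delta}$,
\begin{equation}\label{eq:evenodd}
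\E[\log I] \leq \av{B\log(1+B)} + \delta(1+\log 3).
\end{equation}

\begin{claim*}
$\av{B\ln(1+B)} \leq \av{R\ln R} + \frac73\delta$.
\end{claim*}

\begin{proof}
By Taylor's formula, for $\xi \geq 0$,
\[\xi\ln\xi-\xi+1 = \int_0^1 (1-y)\frac{(\xi-1)^2}{1+y(\xi-1)}\, dy .\]
We have $R-1 = B-C$, and $0 < 1+y(R-1) \leq 1+yB$ for $0<y<1$.
Inversion reverses the order of matrices, so
\begin{align*}
\av{R\ln R}
& \geq \int_0^1 (1-y)\av{(B-C)(1+yB)^{-1}(B-C)}\, dy \\
& \geq \int_0^1 (1-y)\Big( \av{B^2(1+yB)^{-1}} - 2\big|\av{CB(1+yB)^{-1}}\big| \Big) dy .
\end{align*}
By Cauchy--Schwarz and $(1+y\xi)^2 \geq 4y\xi$,
\[2\big|\av{CB(1+yB)^{-1}}\big| \leq 2\sqrt{\av{C^2}\av{B^2(1+yB)^{-2}}} \leq \frac{\delta}{\sqrt y},\]
and $\int_0^1 (1-y)y^{-1/2}dy = \frac43$. Finally,
\[\int_0^1 (1-y)B^2(1+yB)^{-1}dy = (1+B)\ln(1+B)-B \geq B\ln(1+B)-B . \qedhere\]
\end{proof}

Substituting in~\eqref{eq:evenodd},
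\[\E[\log I] \leq \hD(\rho||\sigma) + \Big(1+\log 3+\frac{7}{3\ln 2}\Big)\delta \leq \hD(\rho||\sigma)+6\delta .\]
This completes the proof of~\eqref{eq:upper}.

\subsection{Trace distance}

The corollary follows from~\eqref{eq:upper}, \eqref{eq:mult} and the next claim,
whose proof is in the spirit of a lemma of Datta and Renner~\cite{DR}.

\begin{claim*}
$\|\rho-\sigma\|_1 \leq \Delta(\rho,\sigma) \leq \|\rho-\sigma\|_1 + (2\ln 2)\, \hD(\rho||\sigma)$.
\end{claim*}

\begin{proof}
The left inequality is the triangle inequality for $(\rho-\omega)-(\sigma-\omega)$.
For the right one, let
\[S = 1+\sigma^{-1/2}(\rho-\sigma)_+\sigma^{-1/2}, \qquad A = R^{1/2}S^{-1}R^{1/2}.\]
From $S \geq 1$ we get $A \leq R$.
From $S \geq R$ we get $\|A\| = \|S^{-1/2}RS^{-1/2}\| \leq 1$.
So $\omega = \sigma^{1/2}A\sigma^{1/2}$ is feasible in the definition of $\Delta$.
Expanding $(R^{1/2}-S)S^{-1}(R^{1/2}-S) \geq 0$ gives $A \geq 2R^{1/2}-S$. Therefore,
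\[\tfrac12\Delta(\rho,\sigma) \leq 1-\av{A} \leq \tfrac12\|\rho-\sigma\|_1 + \av{2R-2R^{1/2}} ,\]
and $2\xi-2\sqrt\xi \leq \xi\ln\xi$ for all $\xi \geq 0$.
\end{proof}

\section{Lower bounds}

\subsection{Total variation bound}

Here the argument of~\cite{Yeh} carries over.
We have $\rho_1 \leq \sigma$ and $\rho_1 \leq \rho$, so
\[\E[\log I] \geq \Pr[I>1] = 1-\tr\rho_1 \geq \tfrac12\Delta(\rho,\sigma).\]

\subsection{Additive divergence bound}

Both divergence bounds come from matrix inequalities.

\begin{lemma*}
If $0 \leq A_j \leq 1$ for $j=1,\ldots,n$ and $R = \sum_j A_j$, then
\[R\ln R \leq \sum_j (c+\ln j)A_j .\]
\end{lemma*}

To deduce~\eqref{eq:sharp}, apply the lemma to the first $n$ matrices in~\eqref{eq:pieces},
take $\av{\cdot}$ of both sides, and let $n \to \infty$.

\begin{proof}
All the $A_j$'s vanish on the kernel of $R$, so we may assume that $R$ is invertible.
Fix a vector $v$ with $\ip{v}{Rv}=1$.
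Write $A(x) = A_{\lceil x\rceil}$ for $0<x\leq n$, and define
\[F(w) = R^{w-1/2}\int_0^n x^{-w}A(x)v\, dx .\]
This function is analytic for $\re w<1$ and bounded on $0 \leq \re w \leq \frac12$.
At the origin, $F(0) = R^{1/2}v$ is a unit vector, and
\[\ip{F(0)}{F'(0)} = \ip{v}{(R\ln R)v} - \int_0^n \ip{v}{A(x)v}\ln x\, dx .\]

Consider the left edge of the strip.
For a unit vector $y$, let $y' = R^{-ip-1/2}y$. By Cauchy--Schwarz,
\[|\ip{y}{F(ip)}| \leq \int_0^n |\ip{y'}{A(x)v}|\, dx \leq \sqrt{\ip{y'}{Ry'}\ip{v}{Rv}} = 1 .\]
So $\|F(ip)\| \leq 1$.

On the right edge, $R^{ip}$ is unitary, and the substitution $x=e^s$ gives
\[\|F(\tfrac12+ip)\| = \Big\| \int_{-\infty}^{\ln n} e^{-ips}\, e^{s/2}A(e^s)v\, ds \Big\| .\]
By Plancherel's theorem and $A_j^2 \leq A_j$,
\[\int_\R \|F(\tfrac12+ip)\|^2 dp = 2\pi\sum_j \|A_jv\|^2 \leq 2\pi .\]
By~\eqref{eq:c} and Jensen's inequality,
\[\int_\R \kappa(p)\ln\|F(\tfrac12+ip)\|^2 dp
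= c+\int_\R \kappa(p)\ln\frac{\|F(\frac12+ip)\|^2}{2\pi\kappa(p)}\, dp \leq c .\]
Now~\eqref{eq:hirschman} yields
\[\ip{v}{(R\ln R)v} \leq c+\int_0^n \ip{v}{A(x)v}\ln x\, dx \leq \sum_j (c+\ln j)\ip{v}{A_jv} . \qedhere\]
\end{proof}

\subsection{Multiplicative divergence bound}

For close states, we need an inequality in which $A_1$ has coefficient zero.
Let $H_k = 1+\frac12+\ldots+\frac1k$ and $H_0=0$.

\begin{lemma*}
If $0 \leq A_j \leq 1$ for $j=1,\ldots,n$ and $R = \sum_j A_j$, then
\[R\ln R \leq \sum_j 2H_{j-1}A_j .\]
\end{lemma*}

Since $\frac1k \leq \log(1+\frac1k)$ for $k \geq 1$, we have $H_{j-1} \leq \log j$.
Passing to the limit as before, the lemma gives $(\ln 2)\hD(\rho||\sigma) \leq 2\E[\log I]$, which is the remaining part of~\eqref{eq:mult}.

\begin{proof}
Let $W$ be the block row $(A_1^{1/2},\ldots,A_n^{1/2})$, so that $R = WW^*$.
Fix $0<y<1$ and real numbers $\ell_1,\ldots,\ell_n$.
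Let $L$ be the block diagonal matrix with blocks $\ell_j \cdot 1$, and let $\Theta = 1-y+yW^*W$.
Expanding $(\Theta^{-1}-L)\Theta(\Theta^{-1}-L) \geq 0$ gives $\Theta^{-1} \geq 2L-L\Theta L$.
Multiply by $W$ on the left and by $W^*$ on the right. With $Z = \sum_j \ell_jA_j$, we get
\[R(1-y+yR)^{-1} \geq 2Z-(1-y)\sum_j \ell_j^2A_j-yZ^2 ,\]
or
\begin{equation}\label{eq:resolvent}
\frac{R-R(1-y+yR)^{-1}}{y} \leq \sum_j \frac{(1-\ell_j)^2}{y}A_j + \Big(Z^2-\sum_j \ell_j^2A_j\Big).
\end{equation}
The integral of the left side over $0<y<1$ is $R\ln R$.

Choose $\ell_j = \ell_j(y)$ to be the Legendre polynomial of degree $j-1$ for the interval $[0,1]$, normalized by $\ell_j(0)=1$.
Orthogonality removes the mixed products $A_jA_k$ from $Z^2$:
\[\int_0^1 \Big(Z^2-\sum_j \ell_j^2A_j\Big)dy = \sum_j (A_j^2-A_j)\int_0^1 \ell_j^2\, dy \leq 0 .\]
The polynomial $(1-\ell_j)/y$ has smaller degree than $\ell_j$, so it is orthogonal to $\ell_j$, and
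\[\int_0^1 \frac{(1-\ell_j)^2}{y}\, dy = \int_0^1 \frac{1-\ell_j}{y}\, dy .\]
To evaluate this, note that for $s>0$,
\[\int_0^1 y^{s-1}\ell_j(y)\, dy = \frac1s\prod_{k=1}^{j-1}\frac{k-s}{k+s} .\]
Indeed, the left side is a polynomial of degree less than $j$ divided by $s(s+1)\cdots(s+j-1)$,
it vanishes at $s=1,\ldots,j-1$, and its residue at zero is one.
Subtracting both sides from $\frac1s$ and letting $s \to 0$ gives $\int_0^1 (1-\ell_j)\frac{dy}{y} = 2H_{j-1}$.
Integrating~\eqref{eq:resolvent} now proves the lemma.
\end{proof}

\section{Tightness}

\subsection{Almost pure states}\label{sec:pure}

We choose the measurement first, and let the target be whatever it produces.
Let $(M_1,\ldots,M_N)$ be a measurement on $N$ copies. For every invertible $\sigma$, it is a simulator with
\[A_j = \tr_{\neq j}\big[ (\sigma^{\otimes(j-1)}\otimes 1\otimes\sigma^{\otimes(N-j)})M_j \big]\]
and with target $\rho = \sigma^{1/2}(\sum_j A_j)\sigma^{1/2}$, where $\tr_{\neq j}$ traces out all registers but the $j$th.

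Now let $\sigma$ tend to a pure state $vv^*$.
Let $\Omega = v^{\otimes N}$, and let $V_j : \cH \to \cH^{\otimes N}$ be the isometry that puts its argument in position $j$ and $v$ in all other positions.
Then $A_j \to V_j^*M_jV_j$. For the rest of the note, write
\[R = \sum_j V_j^*M_jV_j \]
for the limit of $\sum_j A_j$, and observe that $\ip{v}{Rv}=1$. By continuity,
\begin{equation}\label{eq:limit}
\E[\log I] \to \sum_j \ip{\Omega}{M_j\Omega}\log j
\qquad\text{and}\qquad
\hD(\rho||\sigma) \to \ip{v}{(R\log R)v} .
\end{equation}
It is therefore enough to compare these two limits.

\subsection{Three qubits}\label{sec:qubit}

Let $v,u$ be an orthonormal basis of $\C^2$, let $N=3$, and let $e_j = V_ju$. The vectors
\[g_2 = \tfrac13(-2e_1+2e_2-e_3), \qquad g_3 = \tfrac13(-2e_1-e_2+2e_3)\]
are orthonormal and orthogonal to $\Omega$.
Apply to them the unitary $\exp(\eps(\Omega g^*-g\Omega^*))$, where $g = 3g_2+2g_3$. This gives orthonormal vectors
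\[f_2 = g_2+3\eps\Omega+O(\eps^2), \qquad f_3 = g_3+2\eps\Omega+O(\eps^2).\]
Take $M_2 = f_2f_2^*$, $M_3 = f_3f_3^*$ and $M_1 = 1-M_2-M_3$.
Using $V_j^*f = \ip{\Omega}{f}v+\ip{e_j}{f}u$, we find
\[R = 1+\tfrac{20}{3}\eps\,(uv^*+vu^*)+O(\eps^2).\]
Because $\ip{v}{Rv}=1$, it follows that
\[\ip{v}{(R\ln R)v} = \tfrac12\|(R-1)v\|^2+O(\eps^3) = \tfrac{200}{9}\eps^2+O(\eps^3).\]
On the other side,
\[\sum_j \ip{\Omega}{M_j\Omega}\ln j = (9\ln 2+4\ln 3)\eps^2+O(\eps^3).\]
The ratio of cost to divergence tends to $0.478\ldots<\frac12$.

For comparison, measuring $R$ leads to distributions with $\|Q-P\|_1 = \av{|R-1|}$,
which here tends to $\frac{20}{3}\eps+O(\eps^2)$.
By~\eqref{eq:classical}, the cost of that approach is at least of order $\eps$.

\subsection{An extremal matrix}

We turn to the optimality of $c$. The first step is to find a matrix whose energy density is nearly logistic.
Fix $h>0$ with $e^h$ rational, and define
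\[\tau(\theta) = \frac{2\pi}{h}\sum_{l\in\mathbb{Z}}\kappa\Big(\frac{\theta+2\pi l}{h}\Big),
\qquad t_l = \frac{1}{2\pi}\int_{-\pi}^{\pi}\tau(\theta)e^{il\theta}d\theta .\]
The function $\tau$ is smooth, positive and $2\pi$-periodic, and $t_0=1$.
So the $n\times n$ Toeplitz matrix $\Gamma = (t_{j-k})$ has unit diagonal, and $\Gamma \geq \min\tau>0$ for every $n$. Let
\[\lambda_k = e^{hk}, \qquad \Lambda = \operatorname{diag}(\lambda_1,\ldots,\lambda_n), \qquad
G = \Lambda^{1/2}\Gamma\Lambda^{1/2}, \qquad z = \tfrac{1}{\sqrt n}(1,\ldots,1).\]

\begin{claim*}
$\displaystyle\liminf_{n\to\infty}\ \ip{z}{(\ln G-\ln\Lambda)z} \geq c-\ln h$.
\end{claim*}

\begin{proof}
Apply~\eqref{eq:hirschman} to $F(w) = G^{-w}\Lambda^wz$, which has norm one on the imaginary axis. It gives
\[\ip{z}{(\ln\Lambda-\ln G)z} \leq \int_\R \kappa(p)\ln\ip{z_p}{\Gamma^{-1}z_p}\, dp ,\]
where $z_p = \Lambda^{ip}z$ has entries $e^{ihpk}/\sqrt n$.
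The $j$th entry of $\Gamma z_p$ is the $j$th entry of $z_p$ times $\sum_{l=j-n}^{j-1}t_le^{-ihpl}$.
This is a partial sum of the absolutely convergent Fourier series of $\tau(hp)$.
Hence $\|\Gamma z_p-\tau(hp)z_p\| \to 0$ as $n \to \infty$, uniformly in $p$.
Since $\|\Gamma^{-1}\| \leq 1/\min\tau$, also $\ip{z_p}{\Gamma^{-1}z_p} \to 1/\tau(hp)$ uniformly.
The limit inferior in the claim is thus at least
\[\int_\R \kappa(p)\ln\tau(hp)\, dp \geq \int_\R \kappa(p)\ln\frac{2\pi\kappa(p)}{h}\, dp = c-\ln h . \qedhere\]
\end{proof}

\subsection{An extremal measurement}

The second step is to turn $G$ into a measurement.
Keep $h$ and $n$ fixed, and let $m$ tend to infinity through integers for which all the $m\lambda_k$'s are integers.
Let $\cH = \C v\oplus\C^n$.
Let $u_k \in \C^n$ be the $k$th column of $G^{1/2}$ divided by $\sqrt{\lambda_k}$.
These are unit vectors because $G_{kk} = \lambda_k$, and
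\begin{equation}\label{eq:frame}
\sum_k \lambda_ku_ku_k^* = G, \qquad \sum_k \sqrt{\lambda_k/n}\ u_k = G^{1/2}z .
\end{equation}

Take $N = m\sum_k\lambda_k$ copies, and divide them into consecutive blocks of sizes $m\lambda_1,\ldots,m\lambda_n$.
For $j$ in block $k$, let
\[e_j = V_ju_k, \qquad \alpha_j = (nm\lambda_k)^{-1/2}.\]
The vectors $\Omega,e_1,\ldots,e_N$ are orthonormal, and $\Psi := \sum_j\alpha_je_j$ is a unit vector. Define
\[f_j = e_j+\alpha_j(\Omega-\Psi).\]
The $f_j$'s are the images of the $e_j$'s under the reflection that exchanges $\Psi$ and $\Omega$.
So they are orthonormal, and their span contains $\Omega$.
Let $\Pi$ be the projection onto the orthogonal complement of that span.
The measurement is
\[M_1 = f_1f_1^*+\Pi, \qquad M_j = f_jf_j^* \quad (j>1).\]

We start with the cost.
We have $\ip{\Omega}{M_j\Omega} = \alpha_j^2$, so each block has probability $\frac1n$.
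Every index in block $k$ is at most $m\lambda_k/(1-e^{-h})$. Therefore,
\begin{equation}\label{eq:cost}
\sum_j \ip{\Omega}{M_j\Omega}\ln j \leq \ln m+\ip{z}{(\ln\Lambda)z}-\ln(1-e^{-h}).
\end{equation}
It remains to compute the divergence.

\begin{claim*}
$\ip{v}{(R\ln R)v} = \ln m+\ip{z}{(\ln G)z}+o(1)$ as $m \to \infty$.
\end{claim*}

\begin{proof}
For $j$ in block $k$,
\[V_j^*f_j = \alpha_jv+(1-\alpha_j^2)u_k .\]
The matrix $V_1^*\Pi V_1$ lies between $0$ and $1$ and vanishes on $v$.
By~\eqref{eq:frame}, with respect to $\C v\oplus\C^n$,
\[R = \begin{pmatrix} 1 & \sqrt m\, b_m^* \\ \sqrt m\, b_m & mG_m \end{pmatrix},
\qquad b_m = G^{1/2}z+O(\tfrac1m), \quad G_m = G+O(\tfrac1m).\]
In particular, $R/m \to 0\oplus G$.
For large $m$, all eigenvalues of $R/m$ but one are larger than $a$, where $a>0$ is half the least eigenvalue of $G$.

Let $\mu \geq 0$ be the least eigenvalue of $R$.
Testing $R$ on the vector $v-m^{-1/2}G_m^{-1}b_m$, whose norm is at least one, gives
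\[\mu \leq 1-b_m^*G_m^{-1}b_m = 1-\|z\|^2+O(\tfrac1m) = O(\tfrac1m).\]
So this eigenvalue contributes at most $|\mu\ln(\mu/m)| = o(1)$, in absolute value, to $\ip{v}{R\ln(R/m)v}$.

For the other eigenvalues, take a continuous function $\phi$ that vanishes near zero and equals $\frac{\ln\xi}{\xi}$ for $\xi \geq a$.
The vector $y_m = Rv/\sqrt m$ tends to $0\oplus G^{1/2}z$, and so
\begin{align*}
\ip{v}{R\ln(R/m)v} & = \ip{y_m}{\phi(R/m)y_m}+o(1) \\
& \to \ip{G^{1/2}z}{\phi(G)G^{1/2}z} = \ip{z}{(\ln G)z}.
\end{align*}
The claim follows since $\ip{v}{Rv}=1$.
\end{proof}

Combine~\eqref{eq:limit} and~\eqref{eq:cost} with the last two claims.
Given $\eps>0$, choose $n$ large, then $m$ large, and then an invertible $\sigma$ close to $vv^*$.
The resulting simulator satisfies
\[\hD(\rho||\sigma)-\E[\log I] \geq 2\log\frac{2\pi}{e}+\log\frac{1-e^{-h}}{h}-\eps .\]
The middle term tends to zero with $h$, so the constant in~\eqref{eq:sharp} is optimal.

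\end{document}
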